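# Delayed Repression of Heterogeneous Q-Learners: A Sharp Worst-Case Threshold between Convergence and Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that punishes on the basis of an outdated aggregate signal can make identical agents oscillate. We ask what the same lag can do when agents differ in how they learn. We study deterministic, continuous-time Boltzmann Q-learners who face one sigmoid punishment signal with one delay $\Delta$. Let $b$ be the loop gain computed from maximal slopes.

First, if $b\Delta\le\pi/2$, every solution converges to the unique equilibrium. This holds for any finite number of heterogeneous learners, either without a network or on a reciprocal network with weak influence.

Second, at every value $b\Delta>\pi/2$ the model is universal, even without a network. Given any finite-dimensional vector field with a trapping region, some population reproduces it to any prescribed accuracy. This means that, for an open set of initial histories and for all future time, a continuous readout of the state satisfies the time-rescaled target equation up to a small error. Identical learners, fixed-policy agents and an arbitrarily small minority of other learners suffice. In particular, positive topological entropy occurs arbitrarily close to the threshold. The threshold is a worst case over populations, and the alarm oscillations that we construct are small.

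## 1 Introduction

Institutions regulate many different agents through one aggregate statistic, and they act on it late. Itkin (2026) modeled this situation by a delayed replicator equation with a sigmoid repression probability. He computed the delay at which the equilibrium loses stability and proved that the Hopf bifurcation there is always supercritical. His analysis continues work on delayed two-strategy games (Wesson, Rand and Rand, 2016). He also simulated networked Q-learners, and concluded from the simulations that memory of past punishment partly buffers the instability.

The theory and the simulations concern different populations. The theory has one scalar state, and scalar equations with monotone delayed feedback obey a Poincaré–Bendixson theorem (Mallet-Paret and Sell, 1996). Learners with different memories have many internal states. Two questions follow. How much delay can every such population tolerate? Once that delay is exceeded, is a regular cycle the worst that can happen?

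We answer both questions for smooth Q-learning with absent or weak reciprocal influence, and the answers meet at one number. Up to $b\Delta=\pi/2$, no heterogeneity can prevent global convergence (Theorem 1). For the homogeneous model, this bound is Itkin's critical delay at his most fragile parameter values. Beyond $\pi/2$, suitably chosen populations approximate any finite-dimensional dynamics with a trapping region (Theorem 2). These populations have no interaction between agents, and each converges globally when the delay is short enough. Their complexity is therefore caused by the lag.

Universality is known for competition equations (Smale, 1976) and for replicator dynamics in matrix games (Andrade, Frongillo and Piliouras, 2021). In those constructions the target is encoded in the interactions. Here every agent receives the same scalar signal, retreats when it rises, and contributes positively to the alarm. Our construction uses the delay-induced oscillation as a carrier. Slow learners influence its amplitude through the *slopes* of their response curves, and the slope of an increasing function need not be monotone.

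Section 2 defines the model and proves convergence. Section 3 states the universality theorem and derives chaos from it. Section 4 discusses limitations and earlier work. The appendices contain the remaining proofs.

## 2 Theory: Convergence up to the Critical Delay

### 2.1 Problem formulation

Write $\sigma(y)=1/(1+e^{-y})$.

- **Input:** an institution with delay $\Delta\ge0$, punishment cost $C>0$ and response $p(A)=\sigma(k(A-x_c))$, where $k>0$ and $0<x_c<1$. There are $N$ types of learner. Type $i$ has weight $m_i>0$, autonomy advantage $a_i$, responsiveness $\eta_i>0$, forgetting rate $\alpha_i>0$ and influence weights $w_{ij}$.
- **State:** the history $y_t\in C([-\Delta,0],\mathbb R^N)$ of the logits $y_i$. Type $i$ is radical with probability $x_i=\sigma(y_i)$. The alarm is $A=A_0+\sum_i m_ix_i$. The constant $A_0\ge0$ comes from fixed-policy agents, and $A_0+\sum_i m_i\le1$.
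- **Dynamics:**
$$\dot y_i=\eta_i\Big[a_i+\sum_jw_{ij}x_j-C\,p(A(t-\Delta))\Big]-\alpha_iy_i.\tag{1}$$
- **Question:** which long-run behaviors are possible at a given value of $b\Delta$, where the *gain* is
$$b=\frac{Ck}{16}\,\bar\eta,\qquad \bar\eta=\sum_im_i\eta_i\,?$$

Equation (1) is the standard continuous-time model of Boltzmann Q-learning (Sato and Crutchfield, 2003). The value difference $\alpha_iy_i/\eta_i$ relaxes toward the payoff difference at rate $\alpha_i$, and $\eta_i/\alpha_i$ is the inverse temperature. Since the bracket in (1) is bounded, every solution exists for all $t\ge0$ and is bounded and Lipschitz there.

Itkin's equation is the limiting case $N=1$, $m_1=\eta_1=1$, $\alpha_1=w_{11}=A_0=0$. His critical delay satisfies
$$\Delta_c=\frac{\pi}{2Cx^*(1-x^*)p'(x^*)}\ \ge\ \frac{\pi}{2b},$$
with equality when $x_c=1/2$ and $a_1=C/2$.

We call the influence *weak and reciprocal* if
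$$m_iw_{ij}=m_jw_{ji}\quad\text{and}\quad\sum_j|w_{ij}|<\frac{4\alpha_i}{\eta_i}\qquad\text{for all }i,j.\tag{2}$$
This includes the case $w=0$ of no network. When $\Delta>0$ we rescale time so that $\Delta=1$. The rescaling preserves $b\Delta$ and (2).

### 2.2 Global convergence

The proof rests on the following inequality, which is established in Appendix A.

**Lemma 1 (Delay inequality).** *Let $G\in C^1(\mathbb R)$ satisfy $G(0)=0$ and $0\le G'\le1$. Let $v$ be Lipschitz with compact support, and put $g=G(v)$. Then*
$$\int_{\mathbb R}\Big[\frac2\pi\dot v(t)^2+g(t-1)\big(v(t)+\dot v(t)\big)\Big]dt\ \ge\ 0.$$

**Theorem 1 (Convergence).** *Assume (2) and $b\Delta\le\pi/2$. Then (1) has exactly one equilibrium, and every solution converges to it.*

*Proof.* Let $H(x)=x\log x+(1-x)\log(1-x)$ and
$$V(x)=\sum_im_i\Big(\frac{\alpha_i}{\eta_i}H(x_i)-a_ix_i\Big)-\frac12\sum_{i,j}m_iw_{ij}x_ix_j.$$
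Since $H''\ge4$, condition (2) makes $V$ strongly convex on $(0,1)^N$. Equation (1) reads
$$\frac{m_i}{\eta_i}\dot y_i=-\partial_iV(x)-m_iCp(A(t-\Delta)).$$
The equilibria are the critical points of the strictly convex function $V(x)+C\int_0^{A(x)}p$. Its minimum over the closed cube is interior, because $H'$ is infinite at $0$ and $1$. Hence there is exactly one equilibrium $x^*$. For $\Delta=0$ this function is a strict Lyapunov function, which proves convergence.

Now let $\Delta=1$. Put $\ell=Ck/4$ and
$$v=\ell(A-A^*),\qquad g=C\big(p(A)-p(A^*)\big),\qquad \tilde V(x)=V(x)-\nabla V(x^*)\cdot x.$$
Then $g=G(v)$ with $G$ as in Lemma 1, and
$$\frac{m_i}{\eta_i}\dot y_i=-\partial_i\tilde V-m_i\,g(t-1).$$
Multiply by $\ell(x_i-x_i^*+\dot x_i)$ and sum over $i$. This gives
$$\dot{\mathcal E}+\ell\,\nabla\tilde V\cdot(x-x^*)+\ell\sum_i\frac{m_i}{\eta_i}\dot x_i\dot y_i+g(t-1)(v+\dot v)=0,\tag{3}$$
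where
$$\mathcal E=\ell\tilde V+\ell\sum_i\frac{m_i}{\eta_i}\big(\log(1+e^{y_i})-x_i^*y_i\big)$$
is bounded along the solution.

Since $\sigma'\le1/4$, we have $\dot x_i\dot y_i\ge4\dot x_i^2$. By Cauchy–Schwarz,
$$\ell\sum_i\frac{m_i}{\eta_i}\dot x_i\dot y_i\ \ge\ \frac{4\ell}{\bar\eta}\dot A^2=\frac{\dot v^2}{b}\ \ge\ \frac2\pi\dot v^2.$$
Apply Lemma 1 to the continuous function that equals $v$ on $[0,T]$, is linear on $[-1,0]$ and $[T,T+1]$, and vanishes elsewhere. The contributions from outside $[1,T]$ are bounded independently of $T$. So the integral over $[1,T]$ of the last two terms of (3) is bounded below.

Integrating (3) and using strong convexity, we get $\int_1^\infty|x-x^*|^2dt<\infty$. Since $x$ is Lipschitz, $x(t)\to x^*$. ∎

## 3 Theory: Universality beyond the Critical Delay

### 3.1 Reproducing a target system

**Definition 1.** Let $K\subset\mathbb R^d$ be nonempty, bounded and open, and let $F:\bar K\to\mathbb R^d$ be continuous. A *$\delta$-orbit* is a $C^1$ curve $\xi$ in $\bar K$ with $|\dot\xi-F(\xi)|\le\delta$. The pair $(F,K)$ is a *trap* if, for some $\delta>0$, no $\delta$-orbit that starts in $K$ reaches $\partial K$.

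For example, any continuous field that points strictly into a smooth bounded domain defines a trap.

**Definition 2.** A population *reproduces $(F,K)$ within $\delta$* if there are

- a bounded, open, forward-invariant set $U$ of histories,
- a uniformly continuous *readout* $h:U\to K$ with a continuous right inverse, and
- a time scale $T>0$,

such that $s\mapsto h(y_{Ts})$, $s\ge0$, is a $\delta$-orbit for every solution that starts in $U$.

The right inverse ensures that all of $K$ is represented, together with its topology.

### 3.2 The universality theorem

**Theorem 2 (Universality).** *Fix $C,k,x_c,\Delta$ and a number $b$ with $b\Delta>\pi/2$. For every trap $(F,K)$ and every $\delta>0$, there is a population with gain $b$ that reproduces $(F,K)$ within $\delta$ and has the following properties.*

1. *There is no network ($w=0$), and $0<a_i<C$ for all $i$.*
2. *One type carries a fraction at least $1-\delta$ of both $\sum_i m_i$ and $\bar\eta$.*
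3. *Reproduction persists under all sufficiently small changes of $A_0,m_i,a_i,\eta_i,\alpha_i$ and $w_{ij}$.*

By Theorem 1, the same population converges globally for every delay up to $\pi/(2b)$.

The proof is a chain of three reductions. Every trap is reproduced by a polynomial growth equation. Every such equation governs the mode energies of a linear filter with one scalar nonlinearity. Finally, every such filter system governs the amplitude of the delay-induced oscillation together with the memories of a slow minority. Appendix B gives the details.

### 3.3 Exact consequences

The reproduction is approximate, but it has exact consequences.

**Corollary 1 (Multistability and chaos).** *Fix $C,k,x_c,\Delta,b$ with $b\Delta>\pi/2$. Among populations with gain $b$ and no network:*

*(a) for every $M$, one has $M$ disjoint compact invariant sets, each attracting a nonempty open set of histories;*

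*(b) one has a return map with the angle-doubling map as a topological factor, and has positive topological entropy on a compact forward-invariant set.*

*Proof.* (a) Let $K$ be a union of $M$ intervals with disjoint closures, with an inward-pointing field. Their preimages under $h$ are bounded, open and forward invariant, and lie at positive distance from each other. Their $\omega$-limit sets are the required sets.

(b) We iterate a map by a two-phase flow, as in Branicky (1995). On
$$K=\{\tfrac12<|\zeta|<2,\ |u|<2,\ |v|<2\}\subset\mathbb C^3,$$
put $\vartheta=\arg\zeta$ and $G(u)=u^2/\max(|u|^2,\frac14)$, and consider
$$\dot\zeta=\zeta(i+1-|\zeta|),\qquad \dot v=L(\sin\vartheta)_+(G(u)-v)-\frac vL,\qquad \dot u=L(\sin\vartheta)_-(v-u)-\frac uL.$$
The field points strictly inward on every face, so this is a trap.

Take $L$ large and $\delta$ small, and follow a $\delta$-orbit from $\vartheta=0$. During the first half-turn, $u$ changes by $O(L^{-1}+\delta)$, and $v$ ends within $O(L^{-1}+\delta)$ of $G(u)$. During the second half-turn, $u$ copies $v$ with the same accuracy. We may therefore assume that one turn carries $u$ to within $1/4$ of $G(u)$.

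Apply Theorem 2. Let $\Sigma\subset U$ consist of the histories whose readout has $\vartheta=0$ and $|u|>1/2$. Since $\vartheta$ increases strictly, the return map $S:\Sigma\to\Sigma$ is continuous. The angle $\theta=\arg u$ satisfies $\theta\circ S=2\theta+\varrho$, where $\varrho$ is continuous and $|\varrho|<1/3$. Following the argument of Franks (1970), set
$$\hat\theta=\theta+\sum_{l\ge0}2^{-l-1}\varrho\circ S^l.$$
Then $\hat\theta$ is continuous and $\hat\theta\circ S=2\hat\theta$. The right inverse of $h$ gives a loop in $\Sigma$ on which $\theta$, and hence $\hat\theta$, has degree one. So $\hat\theta$ is onto.

Choose $j$ so that $j$ returns take longer than $\Delta$. By Arzelà–Ascoli, $S^j\Sigma$ lies in a compact forward-invariant set. Pick $2^n$ points of $S^j\Sigma$ with equally spaced values of $\hat\theta$. Any two have opposite values of $\hat\theta$ at some return $l<n$, where their angles $\theta$ differ by more than $2$.

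If the two solutions stayed sufficiently close up to that return, so would their readouts. Their $l$-th return times and the corresponding values of $u$ would then be close as well, which is a contradiction. Thus $2^n$ orbits separate by a fixed distance within time $O(n)$. ∎

## 4 Discussion

### 4.1 What the results say about memory

Suppose $w=0$ and all learners share one forgetting rate $\alpha$. Every solution that is bounded on all of $\mathbb R$ then has the form $y_i=\eta_i(a_i/\alpha+z)$, where $z$ solves a scalar equation with monotone delayed negative feedback. The theorem of Mallet-Paret and Sell (1996) applies to this equation, however much the payoffs and temperatures differ.

Without a network, differences in memory are therefore necessary for the behavior in Corollary 1(b). Theorem 2 shows that such differences suffice even when they are confined to an arbitrarily small minority.

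For an institution, the condition $Ck\bar\eta\Delta\le8\pi$ guarantees convergence under (2), and it involves only one aggregate statistic of the learners. If the condition fails, knowledge of $\bar\eta$ cannot guarantee even periodic behavior.

### 4.2 Limitations

Our learners are deterministic and use a smooth choice rule. The theorems do not cover the tabular $\epsilon$-greedy algorithm in Itkin's simulations.

The threshold is a worst case, and a particular population may remain stable well beyond it. The populations in Theorem 2 depend on the target and the accuracy. They have many types, a highly responsive minority and widely separated time scales. Their alarm oscillations are small. The set $U$ is open, but we do not claim that it attracts most histories.

### 4.3 Relationship to prior work

The linear constant $\pi/2$ is classical (Hayes, 1950). It is also the local margin for congestion control with a common delay (Johari and Tan, 2001).

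Identity (3) combines two familiar passivity properties of learning dynamics (see Fox and Shamma, 2013; Gao and Pavel, 2021). Lemma 1 uses the multipliers of Popov (1961) and Yakubovich (1965) for slope-restricted nonlinearities. Our contribution there is a combination that retains the exact linear constant when both the learners and the institution are nonlinear. Since $b$ uses maximal slopes, Theorem 1 is distinct from Wright-type results, which use the slope at equilibrium (van den Berg and Jaquette, 2018; Díaz et al., 2025).

The closest universality theorem that we know is that of Andrade, Frongillo and Piliouras (2021). They choose a payoff matrix so that replicator dynamics follows a target on a submanifold for a prescribed finite time. Theorem 2 leaves no interaction to choose, holds on an open invariant set, and applies up to a proved convergence boundary. Step 2 of its proof adapts the attracting simplex used by them and by Smale (1976).

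Realization through prescribed critical eigenvalues goes back to work on delay and parabolic equations (Faria and Magalhães, 1995; Poláčik, 1995). Step 3 uses that idea. Step 1 is classical averaging (Sanders, Verhulst and Murdock, 2007).

## 5 Conclusion

For smooth Q-learners under one delayed sigmoid alarm, with absent or weak reciprocal influence, $b\Delta=\pi/2$ separates two regimes. Up to this value every population converges. At every larger value, suitable populations approximate any finite-dimensional dynamics with a trapping region. It remains to determine how many distinct forgetting rates a given target requires, and how much of this behavior survives sampling noise.

## Appendix A. Proof of the Delay Inequality

Let $\xi_0=\pi^2/4$ and $c=(\pi/2-1)/\xi_0=0.2313\ldots$ The slope condition gives $g(v-g)\ge0$ and $\dot g(\dot v-\dot g)\ge0$. Also $\int g\dot v=0$. We subtract the nonnegative quantity
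$$\int\Big[g(v-g)+c\,\dot g(\dot v-\dot g)+\frac2\pi g\dot v\Big]dt$$
from the integral in Lemma 1.

Put $\xi=\omega^2$, $\tau=2\xi/\pi$ and $m=1+c\xi$. By Plancherel, the remainder is a positive multiple of
$$\int\Big[\tau|\hat v|^2+\operatorname{Re}\Big(\overline{\hat g}\,\hat v\,\big((1+i\omega)e^{i\omega}-m-\tfrac{2i\omega}{\pi}\big)\Big)+m|\hat g|^2\Big]d\omega.$$
It therefore suffices to prove
$$\big|(1+i\omega)e^{i\omega}-m-\tfrac{2i\omega}{\pi}\big|^2\le4\tau m.\tag{4}$$

**High frequencies.** The left side of (4) is at most $2(1+\xi+m^2+4\xi/\pi^2)$. For $\xi\ge5$,
$$2\tau m-\big(1+\xi+m^2+4\xi/\pi^2\big)\ge0.24\,\xi^2-0.6\,\xi-2>0.$$

**Low frequencies.** Let $0\le\xi\le5$. Write $(1+i\omega)e^{i\omega}=P(\xi)+i\omega Q(\xi)$, where
$$P=\sum_{j\ge0}(-1)^j\frac{2j+1}{(2j)!}\xi^j,\qquad Q=\sum_{j\ge0}(-1)^j\frac{2j+2}{(2j+1)!}\xi^j.$$
Then (4) is equivalent to
$$(P+2\tau-m)^2+\xi\,(Q-2/\pi)^2\le4\tau(P+\tau).$$
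We have $P(0)=1$, $P(\xi_0)=-\pi/2$, $P'(\xi_0)=-2/\pi$ and $Q(\xi_0)=2/\pi$. So $P+2\tau-m$ vanishes at $0$ and $\xi_0$, and $P+\tau$ has a double zero at $\xi_0$. After removing the factor $\xi(\xi-\xi_0)^2$, we must show, in divided differences,
$$\xi\,P[0,\xi_0,\xi]^2+Q[\xi_0,\xi]^2\le\frac8\pi P[\xi_0,\xi_0,\xi].\tag{5}$$

On $[0,5]$ the series
$$P''=\tfrac5{12}-\tfrac7{120}\xi+\tfrac3{1120}\xi^2-\cdots,\qquad -Q'=\tfrac23-\tfrac1{10}\xi+\tfrac1{210}\xi^2-\cdots$$
alternate with decreasing terms. Hence
$$0<\tfrac5{12}-0.06\,\xi\le P''\le\tfrac5{12}-0.042\,\xi,\qquad 0<-Q'\le\tfrac23-0.076\,\xi.$$
By the Hermite–Genocchi formula, a divided difference of order $j$ is $1/j!$ times an average of the $j$-th derivative. The mean of the averaging measure is the mean of the nodes. Therefore
$$|P[0,\xi_0,\xi]|\le0.192-0.007\xi,\qquad |Q[\xi_0,\xi]|\le0.573-0.038\xi,$$
$$\tfrac8\pi P[\xi_0,\xi_0,\xi]\ge0.404-0.0255\xi.$$
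Expanding, the right side of (5) exceeds the left by at least $0.075-0.019\xi+0.0009\xi^2$. This quadratic decreases on $[0,5]$ and equals $0.0025$ at $\xi=5$. ∎

## Appendix B. Proof of Universality

Table 1 lists the five steps.

| Step | Goal | Key equation |
|---|---|---|
| 1 | Pass from averaged equations to reproduction | (6) |
| 2 | Reduce any trap to a polynomial system | (7) |
| 3 | Reduce a polynomial system to a filter system | (8) |
| 4 | Derive the averaged equations of a population | (11) |
| 5 | Match them to the filter system | (12) |

*Table 1: Plan of the proof of Theorem 2.*

**Notation.** A trap $(F_1,K_1)$ *reproduces* $(F,K)$ within $\delta$ if Definition 2 holds with $U=K_1$ and with solutions replaced by the $\delta_1$-orbits of $F_1$, for some $\delta_1>0$. A class of systems *emulates* a trap if, for every $\delta>0$, one of its members reproduces the trap within $\delta$. Composing readouts shows that emulation is transitive. We always take $\delta$ so small that $\delta$-orbits starting in $K$ cannot reach $\partial K$. Angle brackets denote averages over angles.

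### Step 1: Averaging

**Lemma 2.** *Let $(F,K)$ be a trap, and let $K'$ be a bounded open neighborhood of $\bar K$. Suppose that a family of systems has coordinates $(I,\varphi,Z)\in K'\times\mathbb T^r\times\{\|Z\|<2\}$ on a bounded open set of states, with $I$ and $\varphi$ uniformly continuous. Suppose that, for some $c>0$ and uniformly as $\varepsilon\to0$,*
$$\dot I=\varepsilon\big(\mathcal G(I,\varphi)+o(1)\big),\qquad\dot\varphi=\omega+o(1),\qquad D^+\|Z\|\le-c\|Z\|+o(1).\tag{6}$$
*Assume that $\omega$ has rationally independent components, that $\mathcal G$ is smooth near $\bar K'\times\mathbb T^r$, and that $\mathcal G$ is a trigonometric polynomial in $\varphi$ if $r>1$.*

*If $|\langle\mathcal G\rangle-F|\le\delta/2$ on $\bar K$, then the system reproduces $(F,K)$ within $\delta$ for all small $\varepsilon$. For an ordinary differential equation, the invariant set is itself a trap that reproduces $(F,K)$ within $\delta$.*

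*Proof.* Under these assumptions, $\omega\cdot\partial_\varphi W=\mathcal G-\langle\mathcal G\rangle$ has a smooth solution with $W(I,0)=0$. Put $h=I-\varepsilon W(I,\varphi)$. While $h\in\bar K$, we have $\dot h=\varepsilon(\langle\mathcal G\rangle(h)+o(1))$. So $h$ follows a $\delta$-orbit on the time scale $T=1/\varepsilon$.

For small $\varepsilon$, the closure of $U=\{h\in K,\ \|Z\|<1\}$ lies in the coordinate domain. At a first exit from $U$ we would have $h\in\partial K$ or $\|Z\|=1$. The trap property excludes the first case, and (6) excludes the second. The map $I\mapsto(I,0,0)$ is a right inverse of $h$.

The last assertion holds because a sufficiently small additive disturbance is absorbed in the error terms of (6). ∎

### Step 2: Polynomial systems emulate every trap

A *polynomial system* is a trap whose closure lies in $(0,\infty)^r$ and whose equation is
$$\dot E_j=E_j+f_j(E),\qquad 1\le j\le r.\tag{7}$$
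Here the $f_j$ are homogeneous polynomials of a common even degree $D\ge2$, and $E_j$ divides $f_j$.

Given a trap $(F,K)$ in $\mathbb R^d$, let $r=d+1$. By a similarity, place $\bar K$ in the positive part of the hyperplane $\sum_j\xi_j=1$ in $\mathbb R^r$. Then $\sum_j F_j=0$.

Approximate $F_j/\xi_j$ uniformly on $\bar K$ by polynomials $q_j$. Replacing $q_j$ by $q_j-\sum_l\xi_lq_l$ is a small change, and it makes $\sum_j\xi_jq_j=0$ on the hyperplane. Using powers of $S=\sum_jE_j$, homogenize the $q_j$ to a common odd degree $D-1$.

Put $f_j=E_j(q_j-S^{D-1})$. With $\xi=E/S$, equation (7) becomes
$$\dot S=S(1-S^{D-1}),\qquad\dot\xi_j=S^{D-1}\xi_jq_j(\xi).$$
For a good enough approximation and small $\rho$, the set $\{\xi\in K,\ |S-1|<\rho\}$ is a trap. It reproduces $(F,K)$ within $\delta$, with readout $\xi$.

### Step 3: Filter systems emulate every polynomial system

A *filter system* is a trap for an equation
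$$\dot u=\psi(u)+\sum_{j=1}^nB_jv_j,\qquad\dot v_j=-jv_j+u\quad(1\le j\le n),\tag{8}$$
where $\psi$ is a real polynomial and $B_j\in\mathbb R$. Fix a polynomial system (7).

**The linear part.** Let $\Pi(s)=\prod_{j=1}^n(s+j)$. For $\psi(u)=B_0u$, the matrix $L$ of (8) has characteristic polynomial
$$\chi(s)=\Pi(s)\Big(s-B_0-\sum_j\frac{B_j}{s+j}\Big).$$
By partial fractions, every real monic polynomial of degree $n+1$ arises in this way. The transfer function from a forcing of the $u$-equation to $u$ is $\Pi/\chi$.

Choose rationally independent $\omega_1,\dots,\omega_r>0$. For $J\in\mathbb Z^r$ let $|J|=\sum_l|J_l|$, and put
$$\Omega=\{\pm\omega_1,\dots,\pm\omega_r\}\cup\{J\cdot\omega:|J|=D\}.$$
Take
$$\chi(s)=\prod_j(s^2+\omega_j^2)\prod_{\nu\in\Omega}(s-i\nu+\tau\Gamma_\nu)^3,$$
where $\tau>0$, $\operatorname{Re}\Gamma_\nu>0$ and $\Gamma_{-\nu}=\bar\Gamma_\nu$. This fixes $n$. The roots $\pm i\omega_j$ are simple, and all other roots have negative real part.

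Let $g=\tau^3\Pi/\chi$, and let $\kappa_j$ be its residue at $i\omega_j$. As $\tau\to0$:

- each $\kappa_j$, and each $g(iJ\cdot\omega)$ with $|J|=D$, tends to $\Gamma_\nu^{-3}$ times a nonzero constant, where $\nu$ is the corresponding frequency and the constant does not depend on the $\Gamma$'s;
- $g(iJ\cdot\omega)\to0$ when $|J|$ is even and less than $D$.

Every nonzero complex number has a cube root with positive real part. Consequently, given any real numbers $\gamma_J=-\gamma_{-J}$, we can achieve to any accuracy
$$\kappa_j\approx-i,\qquad g(iJ\cdot\omega)\approx\begin{cases}i\gamma_J,&|J|=D,\\0,&|J|<D\text{ even}.\end{cases}\tag{9}$$

**The normal form.** Write $Y=(u,v)$, and let $\mathbf b$ be $\tau^3$ times the unit vector in the $u$-direction. Let $\zeta_j(Y)$ be the spectral coordinate for $i\omega_j$, with the eigenvector normalized to have $u$-component $1$. Then $\zeta_j(\mathbf b)=\kappa_j$. Consider
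$$\dot Y=LY+\mathbf b\big(\epsilon u^D+\epsilon^2\lambda(Y)\big),\qquad\lambda=\sum_j\operatorname{Re}(\zeta_j/\kappa_j).$$
Since $\lambda$ is linear, this equation has the form (8).

For a new variable $Y'$, write $\zeta_j(Y')=\sqrt{E_j}\,e^{i\varphi_j}$, and write the stable component of $Y'$ as $\epsilon^{3/2}Z$. Put
$$u_0=\sum_j(\zeta_j+\bar\zeta_j),\qquad u_0^D=\sum_Jc_J(E)e^{iJ\cdot\varphi}.$$
The coefficients $c_J=c_{-J}$ are real, and only even $|J|\le D$ occur. For these $J$, the number $iJ\cdot\omega$ is not an eigenvalue of $L$. Hence
$$\Theta=\sum_J(iJ\cdot\omega-L)^{-1}\mathbf b\;c_Je^{iJ\cdot\varphi}$$
is a real polynomial in $Y'$ that satisfies $\omega\cdot\partial_\varphi\Theta-L\Theta=\mathbf bu_0^D$. Its $u$-component is
$$u_1=\sum_Jg(iJ\cdot\omega)\,c_Je^{iJ\cdot\varphi}.$$

For small $\epsilon$, the substitution $Y=Y'+\epsilon\Theta(Y')$ is a diffeomorphism on any fixed ball. It gives
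$$(\mathrm{Id}+\epsilon\,d\Theta)(\dot Y'-LY')=\mathbf b\big(\epsilon(u^D-u_0^D)+\epsilon^2\lambda(Y)\big).$$
For bounded $E$ and $Z$ we have $u=u_0+\epsilon u_1+O(\epsilon^{3/2})$. Therefore
$$\dot Y'=LY'+\epsilon^2\mathbf b\big(Du_0^{D-1}u_1+\lambda(Y')\big)+O(\epsilon^{5/2}).$$
In particular, $\dot Z=LZ+O(\epsilon^{1/2})$. With a Lyapunov norm on the stable space, (6) holds for $I=E$, $\varepsilon=\epsilon^2$ and
$$\mathcal G_j=2\operatorname{Re}\big[\kappa_j\bar\zeta_j(Du_0^{D-1}u_1+\lambda)\big].$$

**The average.** Since $\bar\zeta_jDu_0^{D-1}=(E_j\partial_{E_j}+\frac i2\partial_{\varphi_j})u_0^D$, we get
$$\langle\mathcal G_j\rangle=E_j+2\operatorname{Re}\Big[\kappa_j\sum_Jg(iJ\cdot\omega)\,c_J\Big(E_j\partial_{E_j}+\frac{J_j}2\Big)c_J\Big].$$
Insert the limiting values from (9). The terms containing $\partial_{E_j}$ cancel between $J$ and $-J$, which leaves
$$E_j+\sum_{|J|=D}\gamma_JJ_jc_J^2.$$
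For $|J|=D$, put $\mathbf k=(|J_1|,\dots,|J_r|)$. Then $c_J^2=M_{\mathbf k}^2E^{\mathbf k}$, where $M_{\mathbf k}=D!/\prod_l|J_l|!$. Write $f_j=\sum_{\mathbf k}f_{j,\mathbf k}E^{\mathbf k}$ and choose
$$\gamma_J=2^{-\#\{l:J_l\ne0\}}\,M_{\mathbf k}^{-2}\sum_{l:J_l\ne0}\frac{f_{l,\mathbf k}}{J_l}.$$
This is odd in $J$. When we sum over the signs of the $J_l$, the terms with $l\ne j$ cancel. Since $E_j$ divides $f_j$, we obtain $\sum_{|J|=D}\gamma_JJ_jc_J^2=f_j$.

Thus $\langle\mathcal G\rangle$ can be made as close to (7) as we wish. Lemma 2 completes this step.

### Step 4: The averaged equations of a population

Let $\Delta=1$ and $b>\pi/2$. Choose $\omega\in(\pi/2,\pi)$ with $\omega=b\sin\omega$, and put $\gamma=-b\cos\omega>0$. Then
$$-be^{-i\omega}=\gamma+i\omega.$$
The function $s+\gamma+be^{-s}$ has simple zeros at $\pm i\omega$, and all its other zeros have negative real part (Hayes, 1950).

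**The population.** There are classes $j=0,\dots,n$, with forgetting rates
$$\gamma_0=\gamma+\varepsilon\gamma',\qquad\gamma_j=\varepsilon j\quad(j\ge1).$$
Class $j$ contains a finite nonempty set $I_j$ of minority types, described by a function
$$\phi_j(z)=d_j+\sum_{i\in I_j}\mu_i\,\sigma(\theta_i+\beta_iz),\qquad\mu_i,\beta_i>0.\tag{10}$$
These data and $\gamma'\in\mathbb R$ do not depend on $\varepsilon$. Minority type $i$ has weight $m_i=\varepsilon^2\mu_i$. Put $b'=\frac14\sum\mu_i\beta_i$, summed over all minority types.

Class $0$ also contains the majority type $*$. It has a fixed weight $0<m_*<2\min(x_c,1-x_c)$, with $\theta_*=0$ and $\beta_*=4\varepsilon(b-\varepsilon b')/m_*$. For every type $i$ in class $j$, set
$$\alpha_i=\gamma_j,\qquad\eta_i=\frac{4\beta_i}{Ck\varepsilon},\qquad a_i=\frac C2+\frac{\alpha_i\theta_i}{\eta_i}.$$
Finally, let $w=0$ and $A_0=x_c-m_*/2+\varepsilon^2\sum_jd_j$.

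The gain is $\frac1{4\varepsilon}\sum_im_i\beta_i=b$, and the minority contributes $\varepsilon b'$ to it. For small $\varepsilon$, the parameters are admissible and properties 1 and 2 of Theorem 2 hold.

**Reduction to one score per class.** The scores $s_i=(y_i-\theta_i)/\beta_i$ satisfy
$$\dot s_i=-\alpha_is_i-\frac4{k\varepsilon}\Big(p(A(t-1))-\frac12\Big).$$
Let $z_j$ be the score of one type in class $j$, taking the majority for $j=0$. Every other score in class $j$ differs from $z_j$ by a quantity that decays at rate $\gamma_j$. We restrict attention to the open, forward-invariant set of histories on which these differences are smaller than $\varepsilon$ in modulus. They then enter only the error terms below, so the proof of Lemma 2 is unaffected by these additional coordinates. The right inverse sets them to zero.

Use $\sigma(y)=\frac12+\frac y4+O(y^3)$ for the majority and for $p$. On bounded sets we obtain
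$$\dot z_0=-\gamma z_0-bz_0(t-1)+f_0,\qquad\dot z_j=-bz_0(t-1)+f_j\quad(j\ge1),$$
where
$$f_0=-\varepsilon(\gamma'z_0+\Phi)+O(\varepsilon^2),\qquad f_j=-\varepsilon(jz_j+\Phi)+O(\varepsilon^2),$$
$$\Phi=\sum_{l=0}^n\phi_l(z_l(t-1))-b'z_0(t-1).$$

**Spectral coordinates.** The unforced system has characteristic function $s^n(s+\gamma+be^{-s})$. Its phase space therefore splits into a center space of dimension $n+2$ and an invariant complement on which the semigroup $\mathcal T(t)$ decays exponentially (Hale and Verduyn Lunel, 1993, Chapter 7).

With $\kappa=2/(1+\gamma+i\omega)$, define
$$\zeta=\kappa\Big(z_0(t)-b\int_{t-1}^te^{i\omega(t-s-1)}z_0(s)\,ds\Big),$$
$$v_j=z_j(t)-\frac b{b+\gamma}\Big(z_0(t)+\gamma\int_{t-1}^tz_0(s)\,ds\Big).$$
Differentiation gives
$$\dot\zeta=i\omega\zeta+\kappa f_0,\qquad\dot v_j=f_j-\frac b{b+\gamma}f_0.$$
These functionals vanish on the stable space, because their moduli are constant along unforced solutions. With $q=(\gamma+i\omega)/(i\omega)$, the center component of the history is
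$$z_0(t+\theta)=\operatorname{Re}(\zeta e^{i\omega\theta}),\qquad z_j(t+\theta)=v_j+\operatorname{Re}(q\zeta e^{i\omega\theta}),\qquad-1\le\theta\le0.$$

Write the stable component as $\varepsilon^{1/2}Z$. For a small $c>0$, use the equivalent norm $\|Z\|=\sup_{t\ge0}e^{ct}\|\mathcal T(t)Z\|_\infty$. Over a short time $t'$, the forcing changes the history by $O(\varepsilon t')$. Hence
$$D^+\|Z\|\le-c\|Z\|+O(\varepsilon^{1/2}).$$
For $\|Z\|<2$, the stable component contributes only $O(\varepsilon^{3/2})$ to the forcing terms. Writing $\zeta=Re^{i\varphi}$, we conclude that (6) holds with one angle on bounded sets where $R\ge1/2$.

**The average.** Define
$$\mathcal M\phi(v,R)=\langle\phi(v+R\cos\theta)\rangle,\qquad\mathcal N\phi(v,R)=\langle\phi(v+R\cos\theta)\cos\theta\rangle.$$
Since $\dot R=\operatorname{Re}(\kappa e^{-i\varphi}f_0)$, the averaged equations in the time $\varepsilon t$ are
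$$\begin{aligned}R'&=\rho R+c_0\,\mathcal N\phi_0(0,R)+c_1\sum_{l=1}^n\mathcal N\phi_l(v_l,|q|R),\\ v_j'&=-jv_j-c_2\Big(\mathcal M\phi_0(0,R)+\sum_{l=1}^n\mathcal M\phi_l(v_l,|q|R)\Big).\end{aligned}\tag{11}$$
Using $\gamma^2+\omega^2=b^2$, the constants are
$$c_0=\operatorname{Re}(-\kappa e^{-i\omega})=\frac{|\kappa|^2(\gamma+b^2)}{2b},\qquad c_1=\operatorname{Re}\Big(-\kappa e^{-i\omega}\frac q{|q|}\Big)=\frac{|\kappa|^2\omega(2\gamma+b^2)}{2b^2},$$
$$c_2=\frac\gamma{b+\gamma},\qquad\rho=-\frac12\big(\gamma'\operatorname{Re}\kappa+c_0b'\big).$$
The numbers $c_0,c_1,c_2$ are positive. Since $\operatorname{Re}\kappa>0$, we can give $\rho$ any value by choosing $\gamma'$ after the $\phi_j$ have been fixed.

### Step 5: Choice of the minority

Fix a filter system (8) with trap $K$, and a bounded neighborhood $K'$ of $\bar K$. For small $\lambda>0$, replace $R$ by the coordinate
$$u=\frac{R^2-1}{2\lambda}.$$
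On $K'$ we then have $1/2<R<2$. All arguments of the $\phi_j$ in (11) lie in a compact interval $\mathcal I$ that does not depend on $\lambda$.

We first insert increasing polynomials into (11). For $j\ge1$, take
$$\phi_j(z)=\lambda\Big(\frac{B_j}{c_1|q|}z^2+L_1z\Big).$$
Here $L_1$ is independent of $\lambda$ and large enough that each $\phi_j$ increases on $\mathcal I$. Then
$$c_1\,\mathcal N\phi_j(v_j,|q|R)=\lambda R\big(B_jv_j+\tfrac12c_1|q|L_1\big),\qquad\mathcal M\phi_j=O(\lambda).$$

At $v=0$, the operator $\mathcal M$ sends each even monomial to a positive multiple of the same power of $R$, and it annihilates odd monomials. The operator $\mathcal N$ does the reverse. So there is a polynomial $\phi$ with
$$-c_2\,\mathcal M\phi(0,R)=u,\qquad c_0\,\mathcal N\phi(0,R)=\lambda R\,\psi(u).$$
Let $\phi_0(z)=\phi(z)+L_0z$, with $L_0$ so large that $\phi_0$ increases on $\mathcal I$. Put $\rho=-\frac12(c_0L_0+n\lambda c_1|q|L_1)$. Since $u'=RR'/\lambda$, system (11) becomes
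$$u'=(1+2\lambda u)\Big(\psi(u)+\sum_jB_jv_j\Big),\qquad v_j'=-jv_j+u+O(\lambda).\tag{12}$$
Fix $\lambda$ so small that (12) is within $\delta/4$ of (8) on $\bar K$.

A continuous increasing function on $\mathcal I$ is a uniform limit of functions of the form (10). To see this, approximate it by a staircase with small steps and replace each step by a steep sigmoid. The operators $\mathcal M$ and $\mathcal N$ are continuous in the uniform norm. We may therefore replace the polynomials $\phi_j$ by functions (10), and choose $\gamma'$ to retain the value of $\rho$, so that the averaged field is within $\delta/2$ of (8).

Lemma 2, with $I=(u,v)$, now shows that the population of Step 4 reproduces the filter system within $\delta$ for all small $\varepsilon$.

**Conclusion of the proof.** By Steps 2 and 3 and transitivity, these populations emulate every trap. Properties 1 and 2 were checked in Step 4.

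For property 3, fix $\varepsilon$ and keep the same coordinates. A sufficiently small change of the parameters, including $w$, changes each score equation by at most $\varepsilon^3$ on the bounded coordinate domain. The error terms in (6) absorb this change. Since every $\gamma_j\ge\varepsilon$, the differences within each class still remain smaller than $\varepsilon$. The same $U$, $h$ and $T$ therefore work for the perturbed population. ∎
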